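# Minimax Rates for Separating Hidden Factors from Individual Variation in Functional Hybrid Factor Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the functional hybrid factor regression model, an image contains covariate effects, hidden factors that may be correlated with the covariates, and a smooth individual function that is not. This paper asks when the last two can be told apart, and how accurately the covariate effects can then be estimated. We keep the orthogonality condition of the model and take the number of factors as known. We assume a known lower bound on the smoothness of the individual functions, whose covariance is otherwise arbitrary. Suppose that the loadings, on a $d$-dimensional domain, have $d\delta\ge0$ more derivatives than this bound, in the sense of a two-sided condition on their basis coefficients. Under design and fourth-moment conditions, we determine the minimax rate for $n$ subjects and $n_v\ge n$ grid points. On sufficiently fine grids it is $n^{-1/2}$ for $\delta\le1/3$, $n^{-(1-2\delta)/(2\delta)}$ for $1/3<\delta<1/2$, and $(\log n)^{-1/2}$ for $\delta=1/2$. No estimator is uniformly consistent for $\delta>1/2$. The rate is attained by amplifying the fine scales of the residual images, without knowledge of $\delta$ when $\delta<1/2$. For $\delta<1/3$, fine grids and independently sampled subjects, the estimator is asymptotically equivalent to its counterpart with the factors observed.

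*Some key words:* Functional data; Hidden confounding; Imaging heterogeneity; Minimax rate; Phase transition; Surrogate variable analysis.

## 1. INTRODUCTION

Images pooled from several sites or study phases carry unrecorded differences that are often associated with the covariates of interest. To adjust for them, Huang & Zhu (2022) added hidden factors to the varying coefficient model of Zhu et al. (2012). Their model has two latent sources of smooth variation. One is the factor term, which causes confounding and must be removed. The other is an individual function, which represents ordinary anatomical variability. They estimate the first from the leading singular vectors of the residual matrix. However, both sources contribute eigenvalues of the same order to the residual covariance, no matter how many grid points are used. It is therefore natural to ask what in the data distinguishes a hidden factor from an individual function.

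Two lines of work bear on this question. The first is surrogate variable analysis (Leek & Storey, 2007). Most of its theory assumes errors that are uncorrelated across responses (Lee et al., 2017; Wang et al., 2017; McKennan & Nicolae, 2019; Bing et al., 2022). Bing et al. (2024) allow correlated errors, provided that the factor eigenvalues grow linearly in the number of responses and the error eigenvalues grow more slowly. Recent theory for weak factors also requires the factors to dominate the noise (Fan et al., 2024). Smooth individual functions violate these conditions.

The second line concerns spatial confounding. Datta & Stein (2025) showed, for broad classes of Gaussian fields, that the slope between two observed fields is consistently estimable if the exposure is less than $d/2$ derivatives smoother than the confounder, and not if the gap is larger. X. Huang (2026) gave an operator version of this threshold and minimax rates for known spectra. Those papers treat a single realization with an observed regressor field. Here both the loadings and the factors are latent, the covariance is unknown and need not be stationary, and the accuracy depends jointly on the numbers of subjects and grid points.

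The aim of this paper is to determine that accuracy, under the assumptions of Section 2.1. The $d/2$ threshold reappears as the boundary of consistency. Inside it lies a second threshold, which to our knowledge is new: on fine grids, root-$n$ estimation is possible exactly when the loadings are at most $d/3$ derivatives smoother than the bound assumed for the individual functions. We give matching upper and lower bounds for every gap $\delta\ge0$ and every $n_v\ge n$. The lower bound also applies to testing for no effect. The upper bound uses a product of two half-sample covariance matrices, a device related to split-sample instrumental variables (Angrist & Krueger, 1995) and the cross-data-matrix method (Yata & Aoshima, 2010). Recovering factors from fine-scale increments is familiar in finance (Aït-Sahalia & Xiu, 2017).

## 2. METHODS

### 2.1. *Model and assumptions*

Suppose that $J$ features are measured on $n$ subjects at grid points $s_1,\dots,s_{n_v}\in\mathbb R^d$, and that
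$$y_{\cdot j}(s)=X\beta_j(s)+Z\gamma_j(s)+\eta_{\cdot j}(s)+\epsilon_{\cdot j}(s),\qquad j=1,\dots,J.$$
Here $X$ is the $n\times p$ matrix of covariates, $Z$ is the $n\times q$ matrix of hidden factors, $\eta$ contains the individual functions and $\epsilon$ the measurement errors. Unless stated otherwise, $X$ and $Z$ are fixed, with rows $x_i^\top$ and $z_i^\top$.

Let $D=Jn_v$. Let $\psi_1,\dots,\psi_D$ be a known orthonormal basis for the inner product $n_v^{-1}\sum_{j,k}f_j(s_k)g_j(s_k)$, ordered from coarse to fine. Examples are Fourier bases and eigenvectors of a mesh Laplacian. Identifying functions with their coefficient vectors, we write the model as
$$Y=XB+Z\Gamma+E, \tag{1}$$
where $B$ is $p\times D$, $\Gamma$ is $q\times D$, and $E$ has rows $e_i^\top=(\eta_i+\epsilon_i)^\top$. The Frobenius norm $\|B\|_F$ is then the $L^2$ norm of the coefficient functions on the grid. We write $\|\cdot\|$ for the operator or Euclidean norm, $\sigma_q(\cdot)$ for the $q$th singular value, and $\preceq$ for the positive semidefinite order.

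Let $K$ be a known orthogonal projection that fixes $\psi_1,\dots,\psi_{q+1}$. Huang & Zhu (2022) use the projection that centres the $J$ features, for which the first few basis functions can be chosen accordingly. The choice $K=I$ is also allowed.

Fix $p,q,J$ and constants $a\ge1$, $\delta\ge0$ and $M>1$. Let $n\to\infty$ with $n_v\ge n$. Define
$$\Delta=\operatorname{diag}(k^{-a})_{k\le D},\qquad W_m=\operatorname{diag}(1,2^{2a},\dots,m^{2a},0,\dots,0),\qquad \lambda_m=\sum_{k=1}^m k^{-2\delta}.$$
Split the subjects into halves $h=1,2$, of sizes $n_h\ge\lfloor n/2\rfloor$.

*Assumption* 1. The eigenvalues of $\Omega_h=n_h^{-1}(X_h,Z_h)^\top(X_h,Z_h)$ lie in $[M^{-1},M]$ for $h=1,2$.

*Assumption* 2. The $e_i$ are independent and identically distributed, with mean zero and covariance $\Sigma=\Sigma_\eta+\Sigma_\epsilon$, where $0\preceq\Sigma_\eta\preceq M\Delta^2$ and $0\preceq\Sigma_\epsilon\preceq Mn_v^{-1}I$. Moreover, $\mathbb E(u^\top e_i)^4\le M(u^\top\Sigma u)^2$ for all $u$.

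*Assumption* 3. For $q<m\le D$, $M^{-1}\lambda_mI_q\preceq\Gamma W_m\Gamma^\top\preceq M\lambda_mI_q$. Moreover, $\Gamma K\Gamma^\top\succeq M^{-1}I_q$.

*Assumption* 4. We have $BK\Gamma^\top=0$ and $\|B\|_F\le M$.

Let $\mathcal P_n$ be the class of models (1) satisfying Assumptions 1–4. Assumption 4 is the orthogonality condition of Huang & Zhu (2022), expressed on the grid. Assumption 2 only bounds $\Sigma_\eta$ from above, so it permits low rank, nonstationarity and arbitrary correlation between scales. The bound on $\Sigma_\epsilon$ holds for uncorrelated measurement errors with bounded variances.

Suppose that $\psi_k$ has frequency of order $k^{1/d}$. Then the individual functions have Sobolev smoothness at least $d(a-1/2)$. Assumption 3 describes loadings with coefficients of typical size $k^{-a-\delta}$, and hence smoothness $d(a+\delta-1/2)$. Thus $d\delta$ is the smoothness gap, and $\lambda_m$ is the strength of the factors after the first $m$ coefficients are rescaled by $k^a$. For $\delta>1/2$, this strength stays bounded.

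### 2.2. *Estimation procedure*

For a $q\times D$ matrix $U$, let $\Pi(U)=KU^\top(UKU^\top)^{-1}U$, which depends only on the row space of $U$. Assumption 4 gives $(B+\Phi\Gamma)\{I-\Pi(\Gamma)\}=B$ for every $p\times q$ matrix $\Phi$. It therefore suffices to estimate the row space of $\Gamma$. Given $q$, $a$ and a resolution $m$, we proceed as follows.

**Step 1: regression within each half.** Compute $\widehat B_h^*=(X_h^\top X_h)^{-1}X_h^\top Y_h$, $R_h=Y_h-X_h\widehat B_h^*$ and $S_h=R_h^\top R_h/n_h$.

**Step 2: singular value decomposition of a filtered product.** Form
$$A_m=S_1W_mS_2.$$
Let the rows of $U_1$ and $U_2$ be its leading $q$ left and right singular vectors, respectively.

**Step 3: removal of the confounding.** Set
$$\widehat B_m=\frac12\sum_{h=1}^2\widehat B_h^*\{I-\Pi(U_h)\},$$
or $\widehat B_m=0$ if a required inverse does not exist.

The filter $W_m$ acts only between the two covariance matrices. It amplifies the scales at which the factors are detectable, while the singular vectors are computed in the original norm, in which the loadings are needed.

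### 2.3. *Other issues in estimation procedure*

*Choice of resolution.* Put $\nu_m=1+m^{2a}/n_v$ and $t_m=m^{1/2}\nu_m/n$. Beyond the usual $n^{-1/2}$, Lemma 1 below bounds the error by two terms. The first, $\lambda_m^{-1/2}$, is a bias caused by correlation between the scales of $\eta$. The second, $t_m/\lambda_m$, is stochastic. For $\delta<1/2$ they balance at
$$m_n=\big\lfloor\min\{n^{1/\delta},\,(nn_v)^{1/(2a+\delta)}\}\big\rfloor,$$
where $n^{1/0}=\infty$. We use this definition for all $\delta$.

To avoid specifying $\delta$, consider the powers of two with $m>q$ and $m^{2a}\le nn_v$. Let $\widehat m$ be the largest of them for which $\sigma_q(A_m)\ge t_m^2$, or the smallest if none qualifies.

*Comparison with principal components.* Apart from its kernel smoothing, the estimator of Huang & Zhu (2022) is $\widehat B^*\{I-\Pi(U)\}$, where $U$ contains the leading eigenvectors of the full-sample residual covariance. This unsmoothed estimator can be inconsistent for every $\delta$.

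To see this, take $p=q=1$, $K=I$, $B=0$, $\gamma_k=k^{-a-\delta}$, $\Sigma=\Delta^2+n_v^{-1}I$ and $z_i=x_i+w_i$, with $w_i$ independent standard normal. The leading eigenvector $u$ of $\gamma\gamma^\top+\Sigma$ has coordinates proportional to $\gamma_k/(\mu-k^{-2a})$, where $2\le\mu\le1+\|\gamma\|^2$. Comparing its first two coordinates shows that its angle with $\gamma$ is bounded away from zero. The estimator approaches $\gamma^\top(I-uu^\top)$, although there is no effect.

### 2.4. *Inference procedure*

Consider a contrast $b^\top Bf$ with $\|b\|,\|f\|\le1$, such as a multiple of the average effect of one covariate over a subregion. Following Ibragimov & Müller (2010), divide the subjects into a fixed number $G\ge2$ of equal groups and apply Steps 1–3 within each. If the $G$ estimates have mean $\bar\vartheta$ and standard deviation $s$, use the interval
$$\bar\vartheta\pm G^{-1/2}s\,\tau_{G-1,1-\alpha/2}, \tag{2}$$
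where $\tau_{G-1,1-\alpha/2}$ is the Student quantile. No estimate of $Z$ or $\Sigma_\eta$ is needed.

## 3. ASYMPTOTIC PROPERTIES

*Asymptotics of estimation procedure.* Let $r_n=n^{-1/2}+\lambda_{m_n}^{-1/2}$. For $0\le\delta<1/2$,
$$r_n\asymp n^{-1/2}+n^{-(1-2\delta)/(2\delta)}+(nn_v)^{-(1-2\delta)/(4a+2\delta)}, \tag{3}$$
where the middle term is absent if $\delta=0$. Also, $r_n\asymp(\log n)^{-1/2}$ for $\delta=1/2$, and $r_n\asymp1$ for $\delta>1/2$. The first theorem shows that $r_n$ is the minimax rate. All proofs are in the Supplementary Material below.

**Theorem 1.** *Let $a\ge1$, $\delta\ge0$ and $n_v\ge n$.*

*(i) If $\delta\le1/2$, then $\|\widehat B_{m_n}-B\|_F=O_p(r_n)$ uniformly over $\mathcal P_n$. If $\delta<1/2$, the same holds for $\widehat B_{\widehat m}$.*

*(ii) Fix any sequence of designs for which the eigenvalues of $X_h^\top X_h/n_h$ lie in a compact subset of $(0,\infty)$, and let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$, every test of $B=0$ against $\|B\|_F\ge cr_n$ has maximal type I and type II error probabilities over $\mathcal P_n$ summing to at least $1/2$. Consequently, every estimator $\check B$ satisfies*
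$$\sup_{\mathcal P_n}\operatorname{pr}(\|\check B-B\|_F\ge cr_n/2)\ge1/4 .$$

For $\delta>1/2$, the zero estimator attains the rate. For $\delta\le1/2$, rejecting when $\|\widehat B_{m_n}\|_F$ exceeds a large multiple of $r_n$ shows that $r_n$ is also the separation rate for testing $B=0$.

By (3), root-$n$ estimation over $\mathcal P_n$ is possible if and only if $\delta\le1/3$ and $n_v$ is at least of order $n^{\kappa}$, where
$$\kappa=\frac{2a+3\delta-1}{1-2\delta}.$$
Table 1 summarizes the result for surface data.

Table 1: Minimax rates on sufficiently fine grids

| Gap $\delta$ | Extra derivatives of the loadings when $d=2$ | Rate |
|---|---|---|
| $[0,1/3]$ | at most $2/3$ | $n^{-1/2}$ |
| $(1/3,1/2)$ | between $2/3$ and $1$ | $n^{-(1-2\delta)/(2\delta)}$ |
| $1/2$ | exactly $1$ | $(\log n)^{-1/2}$ |
| $(1/2,\infty)$ | more than $1$ | no uniform consistency |

The lower bound uses Gaussian errors and an effect that is a multiple of $\psi_1$. Hence neither normality nor additional smoothness of $B$ improves the rate.

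*Asymptotics of inference procedure.* Let $B^{\rm or}=B^{\rm ls}\{I-\Pi(\Gamma^{\rm ls})\}$, where $(B^{\rm ls},\Gamma^{\rm ls})$ is the infeasible least squares estimator from regressing $Y$ on $(X,Z)$. The second theorem shows that, below the threshold, nothing is lost to first order relative to this estimator.

**Theorem 2.** *Suppose that Assumptions 2–4 hold, $\delta<1/3$ and $n_v/n^\kappa\to\infty$. Let the $(x_i,z_i)$ be independent draws, independent of the errors, from a fixed distribution with finite nonsingular second-moment matrix $\Omega$. Let $\widehat B$ be $\widehat B_{m_n}$ or $\widehat B_{\widehat m}$.*

*(i) We have $\|\widehat B-B^{\rm or}\|_F=o_p(n^{-1/2})$ and, in Frobenius norm,*
$$\widehat B-B=\frac1n\sum_{i=1}^n\zeta_i+o_p(n^{-1/2}),\qquad \zeta_i=\ell_ie_i^\top\{I-\Pi(\Gamma)\}-BKe_i\varpi_i^\top(\Gamma K\Gamma^\top)^{-1}\Gamma,$$
*where $(\ell_i^\top,\varpi_i^\top)=(x_i^\top,z_i^\top)\Omega^{-1}$.*

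*(ii) If $\operatorname{var}(b^\top\zeta_1f)$ is bounded away from zero, the coverage probability of (2) tends to $1-\alpha$.*

## 4. DISCUSSION

The key assumption is the known smoothness bound on the individual functions. Some assumption of this kind is unavoidable, because it is what defines the split between $Z\Gamma$ and $\eta$. For $\delta>1/2$, taking $m=D$ in the proof of Theorem 1(ii) gives two models with Gaussian factors and exactly the same distribution. One has $B=0$, the other has $\|B\|_F$ bounded away from zero, and both satisfy the orthogonality condition. Huang & Zhu (2022) state their asymptotic results under further conditions in a supplementary file, which we have not examined. Our results concern the class $\mathcal P_n$.

The rate also has a bearing on preprocessing. The information that separates the factors from the individual functions lies at fine scales, so smoothing before the factors are estimated can discard it. In a spiked model with $m$ variables and white noise of variance $\nu_m$, principal components lose a spike weaker than $\nu_m(m/n)^{1/2}$ (Paul, 2007). For $\delta<1/2$ and $m=m_n$, the ratio of $\lambda_m$ to this level is of order $(\lambda_m/n)^{1/2}$. Thus, whenever the rate is slower than root-$n$, our estimator works at a resolution where the rescaled factors are below that threshold.

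We have not treated unknown $q$ or $a$, simultaneous confidence bands, or sharp constants. The results are asymptotic, and the finite-sample behaviour of the procedure remains to be studied.

## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ are positive constants depending only on $p,q,J,a,\delta$ and $M$. In Section S3 they depend on the design bounds in place of $M$.

### S1. *Comparison with observed factors*

Since $\lambda_m\le m$ and $a\ge1$, summing Assumption 3 over dyadic blocks gives $\|\Gamma\|_F\le C$. Also $\operatorname{tr}\Sigma\le C$, and so $\mathbb E\|\widehat B_h^*\|_F^2\le C$.

Let $(\widetilde B_h,\widetilde\Gamma_h)$ be the least squares estimator from regressing $Y_h$ on $(X_h,Z_h)$. Then
$$\begin{pmatrix}\widetilde B_h-B\\ \widetilde\Gamma_h-\Gamma\end{pmatrix}=\Omega_h^{-1}\frac1{n_h}\sum_{i\text{ in half }h}\begin{pmatrix}x_i\\ z_i\end{pmatrix}e_i^\top, \tag{4}$$
whose squared Frobenius norm has expectation at most $C/n$.

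Put $c_0=M^{-1/2}/4$. On the ball $\|U-\Gamma\|\le2c_0$ we have $\sigma_q(U)\ge\sigma_q(UK)\ge2c_0$, so $\Pi$ is bounded and Lipschitz there. The event
$$\mathcal E=\{\|\widetilde\Gamma_h-\Gamma\|_F\le c_0,\ h=1,2\}$$
has probability at least $1-C/n$.

On $\mathcal E$, define $\widetilde B=\frac12\sum_h\widehat B_h^*\{I-\Pi(\widetilde\Gamma_h)\}$. The normal equations give $\widehat B_h^*=\widetilde B_h+(X_h^\top X_h)^{-1}X_h^\top Z_h\widetilde\Gamma_h$. Together with Assumption 4, this yields
$$\widetilde B-B=\frac12\sum_h\Big[(\widetilde B_h-B)\{I-\Pi(\widetilde\Gamma_h)\}-BK(\widetilde\Gamma_h-\Gamma)^\top(\widetilde\Gamma_hK\widetilde\Gamma_h^\top)^{-1}\widetilde\Gamma_h\Big]. \tag{5}$$
Hence $\|\widetilde B-B\|_F=O_p(n^{-1/2})$ uniformly over $\mathcal P_n$.

**Lemma 1.** *Suppose that Assumptions 1–4 hold, $m>q$ and $m^{2a}\le nn_v$. There is a random variable $\xi_m\ge0$ with $\mathbb E\xi_m^2\le C(\lambda_m+t_m^2)$ such that, on $\mathcal E$,*
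$$c\lambda_m-C\xi_m\le\sigma_q(A_m)\le C(\lambda_m+\xi_m). \tag{6}$$
*If in addition $\xi_m\le c\lambda_m$, then*
$$\|\widehat B_m-\widetilde B\|_F\le C(\|\widehat B_1^*\|_F+\|\widehat B_2^*\|_F)\,\xi_m/\lambda_m. \tag{7}$$

*Proof.* We drop the subscript $m$. The hypotheses give $\nu\le2n$ and $m^a\le n_v$, and always $\lambda\ge1$.

*Bounds on the covariance.* We have
$$\|W^{1/2}\Sigma W^{1/2}\|\le M\nu,\qquad\|\Sigma W^{1/2}\|\le C,\qquad\|\Sigma W^{1/2}\|_F^2\le C(1+m\nu/n). \tag{8}$$
The first bound is immediate from Assumption 2. For the others,
$$\|\Sigma_\eta W^{1/2}\|_F\le\|\Sigma_\eta^{1/2}\|_F\|\Sigma_\eta^{1/2}W^{1/2}\|\le C.$$
The matrix $\Sigma_\epsilon W^{1/2}$ has rank at most $m$ and norm at most $Mm^a/n_v\le M$. Its squared Frobenius norm is therefore at most $M^2m\nu/n_v\le M^2m\nu/n$.

*Decomposition of $S_h$.* Let $Z_h^*$ be the residual of $Z_h$ after regression on $X_h$, and let $V_h=Z_h^{*\top}Z_h^*/n_h$. The eigenvalues of $V_h$ lie in $[M^{-1},M]$, because $V_h^{-1}$ is a diagonal block of $\Omega_h^{-1}$. Let $Q_h$ project onto the orthogonal complement of the columns of $(X_h,Z_h)$. Then $R_h=Z_h^*\widetilde\Gamma_h+Q_hE_h$, and so
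$$S_h=O_hH_h,\qquad O_h=(\widetilde\Gamma_h^\top V_h,\ I_D),\qquad H_h=\begin{pmatrix}\widetilde\Gamma_h\\ T_h\end{pmatrix},\qquad T_h=E_h^\top Q_hE_h/n_h .$$
The mean $\bar H_h$ of $H_h$ has blocks $\Gamma$ and $\rho_h\Sigma$, where $\rho_h=(n_h-p-q)/n_h$. Put $N_h=H_h-\bar H_h$. We claim that every fixed matrix $P$ with $D$ rows satisfies
$$\mathbb E\|N_hP\|_F^2\le Cn^{-1}\operatorname{tr}(P^\top\Sigma P). \tag{9}$$
For the upper block this follows from (4). For the lower block, write
$$n_hu^\top T_hv=\sum_{i,j}(Q_h)_{ij}(u^\top e_i)(v^\top e_j).$$
Terms belonging to different unordered pairs $\{i,j\}$, including those with $i=j$, are uncorrelated. The fourth-moment condition and $\|Q_h\|_F^2\le n_h$ give
$$\operatorname{var}(u^\top T_hv)\le Cn^{-1}(u^\top\Sigma u)(v^\top\Sigma v).$$
Summing over coordinate vectors $u$ and columns $v$ of $P$ proves (9).

*The filtered product.* Define $\Xi=H_1WH_2^\top-\operatorname{diag}(\Gamma W\Gamma^\top,0)$ and $\xi=\|\Xi\|$. Expand
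$$H_1WH_2^\top=\bar H_1W\bar H_2^\top+N_1W\bar H_2^\top+\bar H_1WN_2^\top+N_1WN_2^\top.$$
By (8) and Assumption 3, the blocks of the first term other than $\Gamma W\Gamma^\top$ have norm at most $C\lambda^{1/2}$. By (8) and (9),
$$\mathbb E\|N_1W\bar H_2^\top\|_F^2\le C\frac\nu n\|\bar H_2W^{1/2}\|_F^2\le C\frac\nu n\Big(\lambda+\frac{m\nu}n\Big)\le C(\lambda+t^2),$$
and the third term is handled in the same way. The halves are independent, so two applications of (9) give
$$\mathbb E\|N_1WN_2^\top\|_F^2\le Cn^{-1}\mathbb E\|N_2W\Sigma^{1/2}\|_F^2\le Cn^{-2}\|W^{1/2}\Sigma W^{1/2}\|_F^2\le Ct^2 .$$
Thus $\mathbb E\xi^2\le C(\lambda+t^2)$.

*The singular vectors.* Since $S_2$ is symmetric,
$$A=A^0+O_1\Xi O_2^\top,\qquad A^0=\widetilde\Gamma_1^\top\Psi,\qquad\Psi=V_1\Gamma W\Gamma^\top V_2\widetilde\Gamma_2 .$$
On $\mathcal E$ we have $\|A-A^0\|\le C\xi$. Moreover, $A^0$ and $\Psi$ have rank $q$, with nonzero singular values in $[c\lambda,C\lambda]$. Weyl's inequality gives (6).

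Let $P_1=U_1^\top U_1$. Then $\|(I-P_1)A\|=\sigma_{q+1}(A)\le\|A-A^0\|$, so $\|(I-P_1)\widetilde\Gamma_1^\top\Psi\|\le C\xi$. It follows that
$$\|\widetilde\Gamma_1-\widetilde\Gamma_1P_1\|\le C\xi/\lambda.$$
When this is at most $c_0$, the matrix $\widetilde\Gamma_1P_1$ lies in the ball considered above and has the same row space as $U_1$. Hence $\|\Pi(U_1)-\Pi(\widetilde\Gamma_1)\|\le C\xi/\lambda$. Applying the argument to $A^\top$ gives the same bound for $h=2$, and (7) follows. $\square$

### S2. *Proof of Theorem 1(i)*

Put $\phi_m=m^\delta\nu_m/n$. The definition of $m_n$ gives $m_n\to\infty$, $m_n^{2a}\le nn_v$ and
$$\phi_{m_n}\asymp1. \tag{10}$$
Since $\lambda_m\ge m^{1-2\delta}$, we have $t_m^2=\phi_m^2m^{1-2\delta}\le\phi_m^2\lambda_m$. Therefore $\xi_{m_n}=O_p(\lambda_{m_n}^{1/2})$. For $\delta\le1/2$ we have $\lambda_{m_n}\to\infty$, so Lemma 1 yields
$$\|\widehat B_{m_n}-\widetilde B\|_F=O_p(\lambda_{m_n}^{-1/2}). \tag{11}$$
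Together with (5), this proves the first assertion.

Now let $\delta<1/2$, so that $\lambda_m\asymp m^{1-2\delta}$ and $t_m^2\asymp\phi_m^2\lambda_m$. Let $m'$ be the largest power of two not exceeding $m_n/L_0$. For a sufficiently large constant $L_0$, the quantity $\phi_{m'}$ is eventually smaller than any prescribed constant. By (6), with probability tending to one,
$$\sigma_q(A_{m'})\ge c\lambda_{m'}-C\xi_{m'}\ge t_{m'}^2,$$
and so $\widehat m\ge m'$.

If $\delta=0$, no candidate exceeds $m_n$. If $\delta>0$, a candidate $m>m_n$ satisfies $t_m\ge\phi_m\ge c(m/m_n)^\delta$. By (6) and Markov's inequality,
$$\operatorname{pr}\{\mathcal E,\ \sigma_q(A_m)\ge t_m^2\}\le C(\lambda_m+t_m)/t_m^2\le C(m_n/m)^\delta .$$
Summing over powers of two gives $\operatorname{pr}(\mathcal E,\ \widehat m>Lm_n)\le CL^{-\delta}$.

Thus, with arbitrarily high probability, $\widehat m$ is one of a bounded number of candidates in $[m',Lm_n]$. Each has $\lambda_m\asymp\lambda_{m_n}$ and bounded $\phi_m$. Lemma 1 and a union bound give (11) for $\widehat B_{\widehat m}$. All bounds are uniform over $\mathcal P_n$. $\square$

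### S3. *Proof of Theorem 1(ii)*

We construct two priors on $(Z,\Gamma)$, one with a nonzero effect and one with none. At the first $m$ scales, a change in the covariance of $\eta$ conceals the effect exactly. At the remaining scales, the two versions of the hidden factor are too close to distinguish.

*Construction.* Let $m=m_n$ and let $x$ be any one column of $X$. For $k\ge2$, let $l(k)\in\{1,\dots,q\}$ be congruent to $k-1$ modulo $q$. Let the first column of $\Gamma$ be zero, and for $k\ge2$ set
$$\Gamma_{lk}=k^{-a-\delta}g_k\,1\{l=l(k)\}.$$
Here $g_k=1$ for $k\le m$, and the $g_k$ are independent standard normal for $k>m$. Write $\gamma^\top$ for the first row of $\Gamma$. Let $\gamma_L$ be the nonrandom vector obtained by setting the coordinates of $\gamma$ beyond $m$ to zero.

Let $u,w,Z_{\cdot2},\dots,Z_{\cdot q}$ be $N(0,I_n)$ vectors, and let $E^0$ have independent $N(0,\Delta^2+n_v^{-1}I)$ rows. All these variables and the $g_k$ are independent. Put $F=\sum_{l\ge2}Z_{\cdot l}\Gamma_{l\cdot}+E^0$.

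For $0\le\theta\le1$, define
$$w'=\frac{w+\theta u}{1+\theta^2},\qquad u'=\frac{u-\theta w}{1+\theta^2}.$$
These two vectors are independent, and $w=w'-\theta u'$ and $u=u'+\theta w'$. With $z=x+w$ and $z'=x+w'$, consider
$$\text{Model I:}\qquad Y=\theta x\psi_1^\top+z\gamma^\top+u\psi_1^\top+F,$$
$$\text{Model II:}\qquad Y=z'(\gamma+\theta\psi_1)^\top+u'(\psi_1-\theta\gamma_L)^\top+F.$$
In Model I, the row of $B$ belonging to $x$ is $\theta\psi_1^\top$, the other rows vanish, and $\Sigma_\eta=\Delta^2+\psi_1\psi_1^\top$. In Model II, $B=0$ and the term containing $u'$ is part of the individual functions. In each model the errors are independent of the factors and loadings.

*Membership of $\mathcal P_n$.* We use Model II only when $\theta^2\lambda_m\le1$. Then $\|\Delta^{-1}(\psi_1-\theta\gamma_L)\|^2\le2$, so $\Sigma_\eta\preceq3\Delta^2$ in both models, and Assumption 2 holds. Assumption 4 holds in Model I because $K\psi_1=\psi_1$ and $\Gamma\psi_1=0$, and it is trivial in Model II. Assumption 1 holds with probability tending to one by the law of large numbers.

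For Assumption 3, columns $2,\dots,q+1$ of the loading matrix form a fixed nonsingular diagonal matrix. Since $K$ fixes the first $q+1$ coordinates, $\Gamma K\Gamma^\top\succeq cI$. The matrix $\Gamma W_k\Gamma^\top$ is diagonal in both models. If every $g_j$ is replaced by one, its diagonal entries lie in $[c\lambda_k,2\lambda_k]$ for $k>q$.

To control the random part, we use the inequality of Hájek & Rényi (1955). For independent centred variables $\chi_j$ and nondecreasing positive $b_j$, it states that
$$\operatorname{pr}\Big(\max_kb_k^{-1}\Big|\sum_{j\le k}\chi_j\Big|\ge\varepsilon\Big)\le\varepsilon^{-2}\sum_jb_j^{-2}\operatorname{var}\chi_j.$$
Apply it to each row $l$, with $b_j=\lambda_j$ and $\chi_j=j^{-2\delta}(g_j^2-1)1\{j>m,\ l(j)=l\}$. The probability that some diagonal entry moves by more than $c\lambda_k/2$, for some $k$, is at most
$$C\sum_{j>m}j^{-4\delta}\lambda_j^{-2}\le C\sum_{j>m}j^{-2}\to0.$$
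For $M$ large enough, both priors therefore give $\mathcal P_n$ probability tending to one.

*Divergence between the models.* Substituting for $u$ and $w$ gives
$$\theta x\psi_1^\top+z\gamma_L^\top+u\psi_1^\top=z'(\gamma_L+\theta\psi_1)^\top+u'(\psi_1-\theta\gamma_L)^\top .$$
Thus the first $m$ columns of $Y$ are identical in the two models.

Revealing $u,w,Z_{\cdot2},\dots,Z_{\cdot q}$ can only increase the Kullback–Leibler divergence. Given these variables and the first $m$ columns, the remaining columns are independent. Those with $l(k)\ne1$ have the same law in both models. Those with $l(k)=1$ are centred Gaussian with respective covariances
$$k^{-2a}\nu_k(I+\omega_kzz^\top),\qquad k^{-2a}\nu_k(I+\omega_kz'z'^\top),\qquad\text{where }\omega_k=k^{-2\delta}/\nu_k .$$

For covariance matrices $\Lambda_1,\Lambda_2\succeq I$, the sum of the two divergences between $N(0,\Lambda_1)$ and $N(0,\Lambda_2)$ is
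$$\tfrac12\operatorname{tr}\{(\Lambda_1-\Lambda_2)\Lambda_2^{-1}(\Lambda_1-\Lambda_2)\Lambda_1^{-1}\}\le\tfrac12\|\Lambda_1-\Lambda_2\|_F^2 .$$
Since $z-z'=-\theta u'$,
$$\mathbb E\|zz^\top-z'z'^\top\|_F^2\le\theta^2\,\mathbb E\{\|u'\|^2(\|z\|+\|z'\|)^2\}\le C\theta^2n^2.$$
The divergence between the two marginal laws of $Y$ is therefore at most $C\theta^2n^2\sum_{k>m}\omega_k^2$.

Suppose that $\delta\ge1/3$ or $m^{2a}\ge n_v$. Then
$$\sum_{k>m}\omega_k^2\le Cm^{1-4\delta}\nu_m^{-2}.$$
In the first case this follows from $\nu_k\ge\nu_m$. In the second it follows from $\nu_k\ge k^{2a}/n_v$ and $\nu_m\le2m^{2a}/n_v$. By (10), the right-hand side is at most $Cm^{1-2\delta}/n^2\le C\lambda_m/n^2$. Taking $\theta=c\lambda_m^{-1/2}$ with $c$ small makes the divergence at most $1/8$.

In the remaining case, $\delta<1/3$ and $\nu_m<2$. Then (10) gives $\lambda_m\ge m^{1-2\delta}\ge m^\delta\ge cn$, so $r_n\le Cn^{-1/2}$.

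*The parametric term.* Compare Model I at $\theta=cn^{-1/2}$ with Model I at $\theta=0$. Only the mean of the first column of $Y$ changes. That column is independent of the others, so the divergence is at most $\theta^2\|x\|^2/4\le1/8$ for small $c$.

*Conclusion.* In every case, one of the two comparisons has $B=0$ on one side, $\|B\|_F\ge cr_n$ on the other, and divergence at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The two maximal error probabilities of any test therefore sum to at least $3/4-o(1)$. Applying this to the test that rejects when $\|\check B\|_F\ge cr_n/2$ gives the bound for estimators. $\square$

### S4. *Proof of Theorem 2*

By the law of large numbers, $\Omega_h\to\Omega$ in probability. After enlarging $M$, Assumption 1 holds with probability tending to one, and the preceding results apply conditionally on $(X,Z)$.

The conditions on $\delta$ and $n_v$ imply $\lambda_{m_n}/n\to\infty$. Hence (11), and its version for $\widehat m$, give $\|\widehat B-\widetilde B\|_F=o_p(n^{-1/2})$.

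Now substitute (4) into (5). Replace $\Omega_h$ by $\Omega$ and $2n_h$ by $n$, and replace $\widetilde\Gamma_h$ by $\Gamma$ in the factors that multiply terms of order $n^{-1/2}$. These changes are $o_p(n^{-1/2})$ and give the stated expansion. The same calculation on the full sample gives the same expansion for $B^{\rm or}$. This proves (i).

For (ii), the variables $b^\top\zeta_if$ are independent, identically distributed and centred, and are bounded in absolute value by $C\|(x_i,z_i)\|\,\|e_i\|$. The vector $(x_i,z_i)$ has a fixed square-integrable law and is independent of $e_i$. Also $\mathbb E\|e_i\|^4\le M(\operatorname{tr}\Sigma)^2\le C$. Their squares are therefore uniformly integrable, and Lindeberg's condition holds.

By (i), the $G$ group estimates, centred at $b^\top Bf$ and divided by $\{G\operatorname{var}(b^\top\zeta_1f)/n\}^{1/2}$, converge to independent standard normal variables. By the continuous mapping theorem, their $t$-statistic converges to Student's distribution with $G-1$ degrees of freedom. $\square$
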